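# Hybrid Proximal Point Algorithms for (A, η)-Accretive Inclusions without a Contraction Condition: Optimal Rates for Additive η in Hilbert Space and at Points of Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $u\in N(Qx,g(x))+M(Qx)$, where $M$ is $(A,\eta)$-accretive, $Q$ is strongly accretive, and $A,N,Q,g$ are Lipschitz. Li, Xu and Jin treated it under a contraction condition. We use a weaker condition, which also holds whenever the inclusion is $\delta$-strongly $\eta$-accretive. For such inclusions in Hilbert space with additive $\eta$, a multistep algorithm converges globally, without any differentiability, at the rate $1-c\,\delta^{\pi/(2\arcsin a)}$ per resolvent evaluation. Here $\delta$ is small and $1/a>1$ is a fixed Lipschitz bound for the resolvent iteration. In an arbitrary real Banach space, and without additivity, a second algorithm converges linearly. If the resolvent iteration is Fréchet differentiable at its fixed point, the asymptotic rate can be brought arbitrarily close to a constant given by a conformal map. Both algorithms tolerate a small fixed relative error. A lower bound in $\ell^2$ shows that no deterministic method which does not evaluate $\eta$ can improve the exponent or the constant.

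## 1. Introduction

The $(A,\eta)$-accretive mappings and their resolvents were introduced by Lan, Cho and Verma [1]. Verma [2] studied a hybrid proximal point algorithm for the corresponding class in Hilbert space. Li, Xu and Jin [3] considered the inclusion (2.1) below in $q$-uniformly smooth spaces. They gave an existence theorem and a linear convergence theorem for an Ishikawa-hybrid algorithm with vanishing relative errors. Over-relaxed versions and systems followed in [4, 5]. The hypothesis of [3] is an inequality between the constants which makes the resolvent iteration a contraction.

Several lines of work go beyond contractions. Le, Mazgouri and Théra [6] and Le, Mordukhovich and Théra [7] obtain linear convergence for monotone pairs, where the mapping that defines monotonicity is also the kernel of the resolvent. In the $(A,\eta)$ framework the two differ, and only $A$ enters the resolvent. Diakonikolas [8] and Bravo, Cominetti and Lee [9] bound fixed point residuals for expansive maps. Continuation in a parameter yields iterative methods for monotone equations (Gaponenko [10]) and solvability under uniform Lipschitz bounds (Chaffey et al. [11]). For linear systems, optimal convergence factors are described by conformal maps (Niethammer and Varga [12]).

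In this paper we remove the contraction condition of [3] and ask for the best possible rate. The answer is expressed through two numbers $a,b>0$ computed from the data.

- Theorem 4.3 is the principal result. In Hilbert space, for strongly $\eta$-accretive inclusions with additive $\eta$ and $0<b<a\le1$, it gives the global rate $1-c(\phi)(b/a)^{\pi/(2\phi)}$, where $\sin\phi=a-b$. The data may be nonlinear and nonsmooth.
- Theorem 5.2 gives linear convergence in every real Banach space under a condition implied by that of [3]. Under Fréchet differentiability at the fixed point, it reaches every asymptotic rate above a conformal constant $\theta_*(a,b)$.
- Theorem 6.1 shows that the exponent $\pi/(2\phi)$ and the constant $\theta_*$ are optimal among deterministic methods which, like the algorithm of [3], do not evaluate $\eta$.

The proof of Theorem 4.3 uses multipliers of Zames–Falb type [14], the homotopy argument of Megretski and Rantzer [15], and exponential weights as in [16]. Its new ingredient is a fractional transfer function together with a Stieltjes multiplier that matches it. Section 5 combines continuation with the Euler summation of [12]. Section 6 uses the resisting oracle technique of Nemirovsky [13].

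## 2. Preliminaries

Let $X$ be a real Banach space and $q>1$. Fix $j_q:X\to X^*$ with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. In statements about Hilbert spaces we take $q=2$ and $j_2=I$. When two points are under discussion, $\Delta$ denotes the difference of the corresponding values. For example, $\Delta z=z-z'$ and $\Delta T=Tz-Tz'$.

Let $A,Q,g:X\to X$, $\eta,N:X\times X\to X$ and $M:X\to2^X$. Given $u\in X$, the problem is to find $x\in X$ with
$$u\in N(Qx,g(x))+M(Qx).\tag{2.1}$$

**Definition 2.1.**

(i) $\eta$ is *$\tau$-Lipschitz* if $\|\eta(y,y')\|\le\tau\|y-y'\|$. It is *additive* if $\eta(y,y'')=\eta(y,y')+\eta(y',y'')$, a usual assumption for variational-like inequalities [17].

(ii) $A$ is *$r$-strongly $\eta$-accretive*, with $r>0$, if $\langle Ay-Ay',j_q(\eta(y,y'))\rangle\ge r\|y-y'\|^q$. When $\eta(y,y')=y-y'$ we say *$r$-strongly accretive*.

(iii) $M$ is *$(A,\eta)$-accretive* with constant $m\ge0$ if $(A+\rho M)(X)=X$ for all $\rho>0$ and
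$$\langle v-v',j_q(\eta(y,y'))\rangle\ge-m\|y-y'\|^q\qquad(v\in My,\ v'\in My').$$

Throughout, $\eta$ is $\tau$-Lipschitz, $A$ is $r$-strongly $\eta$-accretive, $M$ is $(A,\eta)$-accretive with constant $m$, $Q$ is $\gamma$-strongly accretive, and $A,N,Q,g$ are Lipschitz. We fix $\rho>0$ with $m\rho<r$.

**Lemma 2.2** (see [1]). *The resolvent $R=(A+\rho M)^{-1}$ is single-valued and Lipschitz with constant $\ell=\tau^{q-1}/(r-m\rho)$.*

This follows in any Banach space by adding the inequalities in (ii) and (iii).

**Lemma 2.3** (see [18]). *A continuous strongly accretive mapping of a real Banach space into itself is bijective.*

**Lemma 2.4** (see [19, Chapter 7]). *Let $\mu$ be holomorphic on $\mathbb C\setminus(-\infty,0]$, nonnegative and bounded on $(0,\infty)$, with $\mu(+\infty)=0$ and $\operatorname{Im}\mu\le0$ in the upper half-plane. Then $\mu(x)=\int_{(0,\infty)}(x+k)^{-1}\,d\nu(k)$ for a positive measure $\nu$.*

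## 3. The Existence of Solutions

Put
$$Bx=N(Qx,g(x)),\qquad Dx=A(Qx)-\rho Bx+\rho u,\qquad T=D\circ Q^{-1}\circ R,\qquad G=I-T.$$
Since $\|\Delta Q\|\ge\gamma\|\Delta x\|$, we may fix $L>0$ with $\|\Delta D\|\le L\|\Delta Q\|$. Then $\|\Delta T\|\le L\|\Delta R\|\le\ell L\|\Delta z\|$.

**Lemma 3.1.** *The map $z\mapsto Q^{-1}Rz$ is a bijection from the fixed points of $T$ onto the solutions of (2.1).*

*Proof.* Problem (2.1) says that $Dx\in(A+\rho M)(Qx)$, that is, $x=Q^{-1}RDx$. The inverse bijection is $x\mapsto Dx$. □

**Definition 3.2.** Let $a,b>0$ and $d(\lambda)=(1-\lambda)a+\lambda b$. The problem satisfies *condition (H)* if
$$\|\Delta z-\lambda\Delta T\|\ge d(\lambda)\|\Delta T\|\qquad(z,z'\in X,\ 0\le\lambda\le1).\tag{H}$$
In a Hilbert space, it satisfies *condition (K)* if there is a mapping $V:X\to X$ with
$$2\langle\Delta z-\lambda\Delta T,\Delta V\rangle\ge d(\lambda)\big(\|\Delta T\|^2+\|\Delta V\|^2\big)\qquad(z,z'\in X,\ 0\le\lambda\le1).\tag{K}$$

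By the Cauchy–Schwarz inequality, (K) implies (H) and makes $V$ Lipschitz. Condition (H) makes $T$ Lipschitz with constant $1/a$.

**Lemma 3.3.** *Let $a=1/(\ell L)$.*

*(i) If $a>1$, then (H) holds with $b=a-1$.*

*(ii) Suppose that the inclusion is $\delta$-strongly $\eta$-accretive for some $\delta>0$, meaning that*
$$\langle Bx+v-Bx'-v',\,j_q(\eta(Qx,Qx'))\rangle\ge\delta\|Qx-Qx'\|^q\tag{3.1}$$
*for all $x,x'$, $v\in M(Qx)$ and $v'\in M(Qx')$. Then (H) holds with $b=\rho\delta/(\tau^{q-1}L)$. If $X$ is a Hilbert space and $\eta$ is additive, then (K) holds with the same $a,b$.*

*Proof.* (i) We have $\|\Delta z-\lambda\Delta T\|\ge(a-\lambda)\|\Delta T\|$.

(ii) Write $y=Rz=Qx$ and $z=Ay+\rho v$ with $v\in My$. Then $Gz=\rho(Bx+v-u)$. Since $\Delta z-\lambda\Delta T=(1-\lambda)\Delta z+\lambda\Delta G$,
$$\langle\Delta z-\lambda\Delta T,j_q(\eta(y,y'))\rangle\ge\big((1-\lambda)(r-m\rho)+\lambda\rho\delta\big)\|\Delta y\|^q=\tau^{q-1}L\,d(\lambda)\|\Delta y\|^q.$$
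Together with $\|\Delta T\|\le L\|\Delta y\|$, this gives (H). In the additive Hilbert case take $Vz=(L/\tau)\eta(Rz,0)$. Then $\Delta V=(L/\tau)\eta(y,y')$ and $\|\Delta V\|\le L\|\Delta y\|$, so the same inequality gives (K). □

**Remark 3.4.** In [3, (3.6)–(3.8)], Lipschitz constants $L_0$ of $D$ and $k_0$ of $I-Q$ are computed, and the hypothesis is $k_0+\ell L_0<1$. (The term $\alpha^q$ in [3, (3.2)] has to be read as $\alpha^q\chi^q$, as in [3, (3.6)].) With $L=L_0/(1-k_0)$, this is case (i). Case (ii) places no restriction on $a$.

**Example 3.5.** The algorithm of [3] does not extend to case (ii). Take $X=\mathbb C$ as a real plane, $A=Q=I$, $M=0$, $u=0$, $Bx=e^{3\pi i/4}x$ and $\eta(y,y')=e^{3\pi i/8}(y-y')$. Then $\eta$ is additive and $r=\delta=\cos(3\pi/8)$. An exact Ishikawa step with parameters $\alpha_n,\beta_n,\rho_n\ge0$ multiplies the iterate by
$$1+\alpha_n\big((1+\beta_n)w+\beta_nw^2\big),\qquad w=\rho_ne^{-i\pi/4}.$$
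This number has real part at least $1$, so no choice of parameters gives convergence from a nonzero point.

Existence under (H) is an instance of the method of continuity; compare [10, 11]. We need a constructive form, arranged like a multigrid cycle. Let $\lambda_0=0$ and $\lambda_{j+1}=\min\{1,\lambda_j+d(\lambda_j)/3\}$, and let $J$ be the first index with $\lambda_J=1$. Put $P_0(z,y)=y$, and let $P_{j+1}(\cdot,y)$ be the threefold iterate of
$$z\mapsto P_j\big(z,\;y+(\lambda_{j+1}-\lambda_j)Tz\big).$$
The map $P=P_J(\cdot,0)$ requires at most $3^J$ evaluations of $T$.

**Lemma 3.6.** *Under (H), $\|G(Pz)\|\le\frac18\|Gz\|$ for all $z$.*

*Proof.* Let $\Phi_j=I-\lambda_jT$. We prove by induction that $\|\Phi_jP_j(z,y)-y\|\le\frac18\|\Phi_jz-y\|$. The case $j=0$ is clear.

Put $h=\lambda_{j+1}-\lambda_j$, $y'=y+hTz$, $z'=P_j(z,y')$ and $e=\|\Phi_{j+1}z-y\|=\|\Phi_jz-y'\|$. Then $\|\Phi_jz'-y'\|\le e/8$, so $\|\Phi_jz'-\Phi_jz\|\le9e/8$. By (H), $h\|Tz'-Tz\|\le3e/8$. Therefore
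$$\|\Phi_{j+1}z'-y\|\le\|\Phi_jz'-y'\|+h\|Tz'-Tz\|\le e/2.$$
Three such steps give the factor $1/8$. □

**Theorem 3.7.** *Under (H), $T$ has a unique fixed point $z^*$, problem (2.1) has the unique solution $x^*=Q^{-1}Rz^*$, and*
$$(1+1/a)^{-1}\|Gz\|\le\|z-z^*\|\le(1+1/b)\|Gz\|.\tag{3.2}$$

*Proof.* Taking $\lambda=0$ and $\lambda=1$ in (H) gives $\|\Delta G\|\le(1+1/a)\|\Delta z\|$ and $\|\Delta z\|\le(1+1/b)\|\Delta G\|$. By Lemma 3.6, $(P^nz)$ is a Cauchy sequence, and its limit is the unique zero of $G$. Now apply Lemma 3.1. □

Both algorithms below use inexact evaluations. For $0\le\varepsilon\le1/2$, an *$\varepsilon$-evaluation* at $z$ returns a point $x$ and the value $\widetilde Tz=Dx$, subject to
$$L\|Qx-Rz\|\le\varepsilon\|Dx-z\|.$$
It counts as one resolvent evaluation; the approximate inversion of $Q$ does not involve $M$. The criterion gives $\|\widetilde Tz-Tz\|\le\varepsilon\|\widetilde Tz-z\|$. Hence, under (H),
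$$\|\widetilde Tz-Tz\|\le2\varepsilon(1+1/a)\|z-z^*\|,\qquad\|x-x^*\|\le C_0\|z-z^*\|,\tag{3.3}$$
where $C_0=\gamma^{-1}\big(\ell+(1+1/a)/L\big)$.

## 4. A Multistep Hybrid Proximal Point Algorithm in Hilbert Space

In this section $0<b<a\le1$. For $a>1$ the map $T$ is a contraction, and $b$ can always be decreased. Put
$$\phi=\arcsin(a-b),\qquad\beta=\frac{2\phi}{\pi},\qquad\sigma_0=\frac{\cos\phi\,(1-\cos\phi)}{20}.$$
For a number $\sigma_1\in(0,\sigma_0]$ to be chosen, let
$$\xi_0=\frac{1-\sigma_0}{1+\sigma_0},\qquad\xi_1=\frac{1-\sigma_1}{1+\sigma_1},\qquad\theta=\frac{1-\sigma_0\sigma_1}{1+\sigma_0\sigma_1},$$
so that $\xi_0\le\xi_1<\theta<1$. For $\xi\in[\xi_0,\xi_1]$ and $|\zeta|<1/\xi_1$ define, with principal powers,
$$c_\xi=\Big(\frac{\xi_0}{\xi}\Big)^{\beta/2},\qquad f_\xi(\zeta)=\frac{(1-\xi\zeta)^\beta}{(1-\xi_0\zeta)^\beta},\qquad s_\xi(\zeta)=f_\xi(\zeta)\big(1-(1-c_\xi\cos\phi)\zeta\big).$$
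Finally, set
$$\chi_j(\omega)=\theta^j+\theta^{-j}-2\cos j\omega,\qquad k_\xi=\xi+\xi^{-1}-\theta-\theta^{-1}>0,\qquad t_\xi(x)=\Big(\frac{x+k_\xi}{x+k_{\xi_0}}\Big)^{\beta/2}.$$
Since $|1-\xi e^{i\omega}|^2=\xi(\chi_1(\omega)+k_\xi)$, we have $t_\xi(\chi_1(\omega))=c_\xi|f_\xi(e^{i\omega})|$.

**Lemma 4.1.** *One can choose $\sigma_1$ so that $s_{\xi_1}(\theta)=b/a$. For this choice and every $\xi\in[\xi_0,\xi_1]$:*

*(i) $1-\theta\ge\frac12\sigma_0^2(b/a)^{1/\beta}$;*

*(ii) $b/a<t_\xi(x)\le1$ for $x\ge0$;*

*(iii) $|s_\xi(e^{i\omega})-t|<t\sin\phi$ for all $\omega$, where $t=t_\xi(\chi_1(\omega))$.*

*Proof.* Put $\kappa_\xi=1/c_\xi-\cos\phi$, so that
$$s_\xi(\zeta)=c_\xi f_\xi(\zeta)\big(\cos\phi+\kappa_\xi(1-\zeta)\big).\tag{4.1}$$
Since $c_\xi\ge\xi_0^{1/2}\ge1-\sigma_0$ and $\sigma_0\le1/80$, we have $0\le1/c_\xi-1\le\frac32\sigma_0$ and $0<\kappa_\xi\le1.1$. Direct substitution gives
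$$f_{\xi_1}(\theta)=\Big(\frac{\sigma_1(1+\sigma_0)^2}{\sigma_0(1+\sigma_1)^2}\Big)^\beta,\qquad t_{\xi_1}(0)=c_{\xi_1}^2f_{\xi_1}(\theta).\tag{4.2}$$
Thus $s_{\xi_1}(\theta)\to0$ as $\sigma_1\to0$. At $\sigma_1=\sigma_0$ we have $s_{\xi_1}(\theta)>\cos\phi>1-\sin\phi\ge b/a$. The required $\sigma_1$ exists by continuity.

(i) We have $b/a\le f_{\xi_1}(\theta)\le(2\sigma_1/\sigma_0)^\beta$ and $1-\theta\ge\sigma_0\sigma_1$.

(ii) Clearly $t_{\xi_1}(0)\le t_\xi(x)\le1$. Moreover,
$$c_{\xi_1}-\cos\phi-\kappa_{\xi_1}(1-\theta)\ge1-\cos\phi-2\sigma_0\ge18\sigma_0.$$
By (4.1) and (4.2), this yields
$$t_{\xi_1}(0)\ge(1+18\sigma_0)\,b/a.\tag{4.3}$$

(iii) By symmetry, take $0\le\omega\le\pi$; the endpoints are understood as limits. Write $\xi=(1-\sigma)/(1+\sigma)$, $y=\tan(\omega/2)$ and $v=y/\sigma_0$. For $\zeta=e^{i\omega}$ we have $1-\xi\zeta=(1+\zeta)(\sigma-iy)/(1+\sigma)$. Hence $\arg f_\xi(\zeta)=-\alpha$, where
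$$\alpha=\beta\big(\arctan(y/\sigma)-\arctan v\big),\qquad0\le\alpha\le\beta\operatorname{arccot}v,\qquad\alpha<\phi.\tag{4.4}$$
Put $h=\cos\alpha-\cos\phi>0$. By (4.1), $|s_\xi/t-1|=|\cos\phi+\kappa_\xi(1-\zeta)-e^{i\alpha}|$. Expanding the square gives
$$\tfrac12\big(|s_\xi/t-1|^2-\sin^2\phi\big)=-h\cos\phi+\kappa_\xi\big[(1/c_\xi-\cos\alpha)(1-\cos\omega)+\sin\omega\sin\alpha\big].\tag{4.5}$$

Let $\bar v=\min\{1,v\}$. From (4.4), $\phi-\alpha\ge\beta\arctan v\ge\phi\bar v/2$. Concavity of the cosine on $[0,\phi]$ gives
$$h\cos\phi\ge\cos\phi\,(1-\cos\phi)\frac{\phi-\alpha}{\phi}\ge10\sigma_0\bar v.\tag{4.6}$$
On the other hand,
$$1-\cos\omega\le\min\{2,\sigma_0v\},\qquad\sin\omega\le2\sigma_0v,\qquad1-\cos\alpha\le\sin\alpha\le\min\{1,1/v\}.$$
Splitting $1/c_\xi-\cos\alpha=(1/c_\xi-1)+(1-\cos\alpha)$, we see that the bracket in (4.5) is at most $(3+1+2)\sigma_0\bar v$. So (4.5) is at most $-h\cos\phi+7\sigma_0\bar v\le-0.3\,h\cos\phi<0$. □

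Fix this $\sigma_1$, and put
$$\Lambda=\frac a{a-b},\qquad\psi_\xi(\zeta)=\Lambda(1-s_\xi(\zeta))=\sum_{j\ge1}\psi_{\xi,j}\zeta^j,\qquad p_j=\psi_{\xi_1,j}\,\theta^j.$$
The real numbers $p_j$ depend only on $a,b$, and $\sum_jp_j=\psi_{\xi_1}(\theta)=1$.

**Algorithm 4.2.**

*Step 1.* Choose any $z_0\in X$.

*Step 2.* For $n=0,1,\dots$, make an $\varepsilon$-evaluation at $z_n$, obtaining $x_n$ and $\widetilde Tz_n$, and set
$$z_{n+1}=z_0+\sum_{j=1}^{n+1}p_j\big(\widetilde Tz_{n+1-j}-z_0\big).$$

**Theorem 4.3.** *Let $X$ be a Hilbert space and let (K) hold with $0<b<a\le1$. There are $\varepsilon_0>0$ and $C$, depending only on $a,b$, such that for $\varepsilon\le\varepsilon_0$ Algorithm 4.2 satisfies*
$$\|x_n-x^*\|\le C_0\|z_n-z^*\|\le C_0C\,\theta^n\|z_0-z^*\|\qquad(n\ge0),$$
*where*
$$\theta\le1-\frac{\cos^2\phi\,(1-\cos\phi)^2}{800}\Big(\frac ba\Big)^{\pi/(2\phi)},\qquad\phi=\arcsin(a-b).\tag{4.7}$$

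*Proof.* Inequality (4.7) is Lemma 4.1(i). For $\xi\in[\xi_0,\xi_1]$ and a sequence $F=(F_n)_{n\ge0}$ in $X$, consider the explicit recursion
$$Z_n=F_n+\sum_{j=1}^n\psi_{\xi,j}U_{n-j},\qquad U_n=\theta^{-n}\big(T(z^*+\theta^nZ_n)-z^*\big).\tag{4.8}$$
Put also $W_n=\theta^{-n}\big(V(z^*+\theta^nZ_n)-Vz^*\big)$, and extend all sequences by zero to $n<0$. Norms of sequences are $\ell^2$ norms, and $\|\cdot\|_{[n]}$ is the norm of the terms with index at most $n$. Note that $\|U_n\|\le\|Z_n\|/a$.

*Step 1: inequalities in the frequency domain.* Suppose $F,Z\in\ell^2$. Then $U,W\in\ell^2$. Write $\hat Z(\omega)=\sum_nZ_ne^{in\omega}$ in the complexification of $X$, and likewise for the other sequences. Define the integrable functions
$$\Gamma_\lambda=2\operatorname{Re}\langle\hat Z-\lambda\hat U,\hat W\rangle-d(\lambda)\big(\|\hat U\|^2+\|\hat W\|^2\big).$$
Apply (K) to the points $z^*+\theta^nZ_n$ and $z^*+\theta^{n-j}Z_{n-j}$, multiply by $\theta^{-2n}$, and sum over $n\in\mathbb Z$. Since $|1-\theta^{-j}e^{ij\omega}|^2=\theta^{-j}\chi_j(\omega)$, Parseval's identity gives
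$$\int_{-\pi}^{\pi}\chi_j\Gamma_0\,d\omega\ge0,\qquad\int_{-\pi}^{\pi}\chi_j\Gamma_1\,d\omega\ge0\qquad(j\ge1).\tag{4.9}$$

*Step 2: the multiplier.* Let
$$\mu_\xi(x)=\frac{1-t_\xi(x)}{t_\xi(x)-b/a}.$$
If $\xi=\xi_0$, then $\mu_\xi=0$. If $\xi>\xi_0$, then $k_\xi<k_{\xi_0}$, so $t_\xi$ maps the upper half-plane into itself. Together with Lemma 4.1(ii), this shows that $\mu_\xi$ satisfies the hypotheses of Lemma 2.4.

Given $k>0$, let $\varrho\in(0,\theta)$ satisfy $\varrho+\varrho^{-1}=\theta+\theta^{-1}+k$. For $\varrho<|\zeta|<1/\varrho$,
$$\frac1{\varrho+\varrho^{-1}-\zeta-\zeta^{-1}}=\frac1{\varrho^{-1}-\varrho}\sum_{j\in\mathbb Z}\varrho^{|j|}\zeta^j.$$
Subtracting the value at $\zeta=e^{i\omega}$ from the value at $\zeta=\theta$ gives
$$\frac{\chi_1}{\chi_1+k}=\frac k{\varrho^{-1}-\varrho}\sum_{j\ge1}\varrho^j\chi_j.$$
By Lemma 2.4, the bounded function $\chi_1\mu_\xi(\chi_1)$ is therefore a series in the positive functions $\chi_j$ with nonnegative coefficients. Dominated convergence and (4.9) give
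$$0\le\int\chi_1\big(\Gamma_0+\mu_\xi(\chi_1)\Gamma_1\big)\,d\omega=\int\chi_1\big(1+\mu_\xi(\chi_1)\big)\Gamma_{\lambda(\omega)}\,d\omega,\tag{4.10}$$
where $\lambda(\omega)=\mu_\xi/(1+\mu_\xi)=\Lambda(1-t)$ and $t=t_\xi(\chi_1(\omega))$.

*Step 3: an a priori bound.* We have $d(\lambda(\omega))=\Lambda t\sin\phi$. By Lemma 4.1(iii),
$$e_\xi(\omega):=d(\lambda(\omega))-|\psi_\xi(e^{i\omega})-\lambda(\omega)|=\Lambda\big(t\sin\phi-|s_\xi-t|\big)>0.$$
Since $\hat Z=\psi_\xi\hat U+\hat F$,
$$\Gamma_{\lambda(\omega)}\le-e_\xi\big(\|\hat U\|^2+\|\hat W\|^2\big)+2\|\hat F\|\|\hat W\|.$$
Both $e_\xi$ and the weight $\chi_1(1+\mu_\xi(\chi_1))$ are positive and continuous on the compact set of pairs $(\xi,\omega)$. So (4.10) gives $\|U\|^2+\|W\|^2\le C'\|F\|\|W\|$, and hence $\|U\|\le C'\|F\|$. By (4.8),
$$\|Z\|\le C_1\|F\|\qquad\text{whenever }F,Z\in\ell^2,\tag{4.11}$$
with $C_1$ depending only on $a,b$.

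*Step 4: removing the assumption $Z\in\ell^2$.* Call $\xi$ *stable* if $F\in\ell^2$ implies $Z\in\ell^2$ in (4.8). Since $\psi_{\xi_0}(\zeta)=a\tan(\phi/2)\,\zeta$ and $\tan(\phi/2)<1$, the parameter $\xi_0$ is stable.

Let $\xi$ be stable. Replacing $F_i$ by zero for $i>n$ does not change $Z_0,\dots,Z_n$. Thus (4.11) gives
$$\|Z\|_{[n]}\le C_1\|F\|_{[n]}\qquad\text{for every }F\text{ and }n.\tag{4.12}$$
Suppose that $\|\psi_{\xi'}-\psi_\xi\|_\infty\le a/(2C_1)$ on the unit disc. A solution of (4.8) for $\xi'$ is a solution for $\xi$ with a modified $F$. The modification is the convolution of $U$ with the coefficients of $\psi_{\xi'}-\psi_\xi$, and its truncated norm is at most $\|Z\|_{[n]}/(2C_1)$. So $\|Z\|_{[n]}\le2C_1\|F\|_{[n]}$, and $\xi'$ is stable. As $\xi\mapsto\psi_\xi$ is uniformly continuous, finitely many such steps show that $\xi_1$ is stable. Hence (4.12) holds for $\xi_1$.

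*Step 5: conclusion.* For Algorithm 4.2, the sequence $Z_n=\theta^{-n}(z_n-z^*)$ satisfies (4.8) with $\xi=\xi_1$ and
$$F_n=\Big(\sum_{i\ge1}\psi_{\xi_1,n+i}\,\theta^i\Big)(z_0-z^*)+\sum_{j=1}^n\psi_{\xi_1,j}\,\theta^{j-n}\big(\widetilde Tz_{n-j}-Tz_{n-j}\big).$$
By (3.3),
$$\|F\|_{[n]}\le\|\psi_{\xi_1}\|_\infty\Big(\frac{\|z_0-z^*\|}{1-\theta}+2\varepsilon(1+1/a)\|Z\|_{[n]}\Big).$$
Choose $\varepsilon_0\le1/2$ with $4\varepsilon_0C_1(1+1/a)\|\psi_{\xi_1}\|_\infty\le1$. Then (4.12) gives $\|Z\|_{[n]}\le C\|z_0-z^*\|$ with $C=2C_1\|\psi_{\xi_1}\|_\infty/(1-\theta)$. The theorem follows from this and (3.3). □

**Remark 4.4.** For fixed $a<1$ and $b\le a/2$, the constants $C$ and $1/\varepsilon_0$ can be taken polynomial in $1/b$. Indeed, $\chi_1\ge(1-\theta)^2$, inequality (4.3) bounds $\mu_\xi$, and $\|\psi_\xi\|_\infty\le3\Lambda$. Also (4.4) gives $\phi-\alpha\ge\beta\arctan\sqrt{\sigma_1/\sigma_0}$, which bounds $e_\xi$ from below through (4.5) and (4.6).

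## 5. A Hybrid Proximal Point Algorithm in Banach Space

Now let $X$ be any real Banach space, and let $a,b>0$ be arbitrary. The set
$$\Omega=\bigcup_{0\le\lambda\le1}\{w\in\mathbb C:|w-\lambda|<d(\lambda)\}$$
is the convex hull of the discs $|w|<a$ and $|w-1|<b$. Let $\Psi$ be the conformal map of the unit disc onto $\Omega$ with $\Psi(0)=0$ and $\Psi'(0)>0$. Its Taylor coefficients are real. Define $\theta_*=\theta_*(a,b)\in(0,1)$ by
$$\Psi(\theta_*)=1.$$
Expand $(1-t\Psi(\zeta))^{-1}=\sum_{i\ge0}q_i(t)\zeta^i$, where $q_i$ is a real polynomial of degree at most $i$. For an integer $k\ge1$, put
$$\Pi(t)=1-(1-t)\sum_{i<k}q_i(t)\theta_*^i=\sum_{i=0}^kc_it^i.$$
Then $\sum_ic_i=1$.

**Algorithm 5.1.** Choose $z_0\in X$, and repeat the following steps for $n=0,1,\dots$, using $\varepsilon$-evaluations throughout.

*Step 1.* Put $y_0=z_n$, compute $y_{i+1}=\widetilde Ty_i$ for $i<k$, and set $y=\sum_{i=0}^kc_iy_i$. Let $x_n$ be the point returned by the evaluation at $z_n$.

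*Step 2.* Among $z_n$ and $y$, choose the point $\bar z$ with the smaller computed residual $\|\widetilde T\bar z-\bar z\|$. Let $z_{n+1}$ be the computed value of $P\bar z$.

Each round uses at most $K=k+1+3^J$ resolvent evaluations.

**Theorem 5.2.** *Let (H) hold in a real Banach space, and let $\theta_*<\vartheta<1$. There are $k$ and $\varepsilon_0>0$, depending only on $a,b,\vartheta$, such that for $\varepsilon\le\varepsilon_0$ Algorithm 5.1 satisfies*
$$\|x_n-x^*\|\le C_0(1+1/b)\,4^{-n}\|Gz_0\|\qquad(n\ge0).$$
*If moreover $T$ is Fréchet differentiable at $z^*$, then*
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/(nK)}\le\vartheta.$$

*Proof.* We first choose $k$. Let $S$ be any bounded linear operator satisfying (H) in place of $T$. For $0\le\lambda\le1$,
$$\|x\|\le\big(1+\lambda/d(\lambda)\big)\|x-\lambda Sx\|\le(1+1/b)\|x-\lambda Sx\|.$$
By the method of continuity, $I-\lambda S$ is invertible, with
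$$\|(I-\lambda S)^{-1}\|\le1+1/b,\qquad\|S(I-\lambda S)^{-1}\|\le1/d(\lambda).$$
Complexify $X$ with the norm $\|x+iy\|=\sup_t\|x\cos t-y\sin t\|$, which preserves the norms of real operators. In the identity
$$I-wS=\big(I-(w-\lambda)S(I-\lambda S)^{-1}\big)(I-\lambda S),$$
the first factor is inverted by a Neumann series when $|w-\lambda|<d(\lambda)$. So $(I-wS)^{-1}$ is holomorphic on $\Omega$, and on compact subsets it is bounded independently of $S$ and $X$.

Fix $\varrho\in(\theta_*/\vartheta,1)$. Cauchy's estimate for $(I-\Psi(\zeta)S)^{-1}$ gives $\|q_i(S)\|\le C\varrho^{-i}$. Since $\sum_iq_i(S)\theta_*^i=(I-S)^{-1}$,
$$\|\Pi(S)\|=\Big\|(I-S)\sum_{i\ge k}q_i(S)\theta_*^i\Big\|\le C'(\theta_*/\varrho)^k.$$
Choose $k$ so large that the right side is at most $\vartheta^K$.

Next we choose $\varepsilon_0$. Let $Ez=\sum_ic_iT^iz$. Both $E$ and $P$ consist of finitely many linear operations and evaluations of the Lipschitz map $T$. With input $z^*$, all their evaluation points equal $z^*$. Induction over the operations, using (3.3), shows that with input $z$ the computed and exact outputs differ by at most $C''\varepsilon\|z-z^*\|$, where $C''$ depends only on $a,b,k$. Also
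$$(1-\varepsilon)\|\widetilde Tz-z\|\le\|Gz\|\le(1+\varepsilon)\|\widetilde Tz-z\|.$$
By Lemma 3.6 and (3.2), we can therefore choose $\varepsilon_0$ so that
$$\|Gz_{n+1}\|\le\tfrac14\min\{\|Gz_n\|,\|Gy\|\},\qquad\|Gy\|\le\|G(Ez_n)\|+\vartheta^K\|Gz_n\|.\tag{5.1}$$
The first assertion follows from (5.1), (3.2) and (3.3).

Suppose finally that $T$ has Fréchet derivative $S$ at $z^*$. Applying (H) to $z^*+tx$ and $z^*$, dividing by $t>0$ and letting $t\to0$ shows that $S$ satisfies (H). By the chain rule, $E'(z^*)=\Pi(S)$. With (3.2), this gives
$$G(Ez)=\Pi(S)Gz+o(\|Gz\|)\qquad(z\to z^*).$$
Since $z_n\to z^*$, (5.1) yields $\|Gz_{n+1}\|\le\vartheta^K\|Gz_n\|$ for all large $n$. □

**Remark 5.3.** By Remark 3.4, the first assertion covers the problems of [3, Theorem 4.3]. It needs neither smoothness of $X$ nor vanishing errors. In that case $b=a-1$, the domain $\Omega$ is a disc, and $\theta_*=1/a$ is the contraction constant of $T$.

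## 6. Optimality of the Convergence Rates

By a *resolvent method* we mean a deterministic procedure that is given $u$ and the constants of the problem. It may evaluate the resolvent, for any $\rho$, at adaptively chosen points. Between these evaluations it may make finitely many evaluations of $A,N,Q,g$ at no cost. It does not evaluate $\eta$. Its output $x_n$ after $n$ resolvent evaluations is an arbitrary function of the information received.

**Theorem 6.1.** *Let $a,b>0$. For every resolvent method there is a problem (2.1) in $\ell^2$, with bounded linear data and additive $\eta$, which satisfies (3.1), has the constants $a,b$ in Lemma 3.3(ii), and obeys*
$$\|x^*\|=1,\qquad\|x_n-x^*\|\ge\theta_*^{\,n}\quad(n\ge0).$$
*If $0<a-b<1$ and $\phi=\arcsin(a-b)$, then*
$$\theta_*\ge1-2(b/a)^{\pi/(2\phi)}.\tag{6.1}$$

*Proof.* The map $\Psi$ extends continuously to the unit circle and maps it onto the $C^1$ curve $\partial\Omega$. Let $\mathbf n(\zeta)$ be the outer unit normal at $\Psi(\zeta)$. The points $a\mathbf n$ and $1+b\mathbf n$ lie in the convex set $\overline\Omega$, so
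$$\operatorname{Re}(\Psi\bar{\mathbf n})\ge a,\qquad\operatorname{Re}\big((\Psi-1)\bar{\mathbf n}\big)\ge b.\tag{6.2}$$

Let $\mathcal H$ be the real Hilbert space of $L^2$ functions on the circle with real Fourier coefficients. Let $\mathcal H_n$ be the closed span of the orthonormal vectors $\zeta^i$, $i\ge-n$. Multiplication by $\Psi$, $1/\Psi$ or $\mathbf n$ is a bounded operator on $\mathcal H$. Since $\Psi$ and $\zeta/\Psi$ are bounded and holomorphic in the disc,
$$\Psi\mathcal H_n\subset\mathcal H_n,\qquad(1/\Psi)\mathcal H_n\subset\mathcal H_{n+1}.\tag{6.3}$$
The function
$$f=\frac{\sqrt{1-\theta_*^2}}{\zeta-\theta_*}=\sqrt{1-\theta_*^2}\,\sum_{i\ge1}\theta_*^{i-1}\zeta^{-i}$$
has norm $1$ and distance $\theta_*^n$ from $\mathcal H_n$. Moreover, $(\Psi-1)f\in\mathcal H_0$.

For a linear isometry $O:\mathcal H\to\ell^2$, put $O^\perp=I-OO^*$ and define
$$A=O\Psi O^*+\max\{a,1+b\}\,O^\perp,\qquad N(y,\cdot)=Ay-y,\qquad M=0,\qquad Q=g=I,$$
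$$\eta(y,y')=(O\mathbf nO^*+O^\perp)(y-y'),\qquad u=O\big((\Psi-1)f\big).$$
By (6.2), the standing assumptions and (3.1) hold with $\rho=\tau=L=1$, $m=0$, $r=a$ and $\delta=b$. Every resolvent equals $A^{-1}$, and the solution is $x^*=Of$.

We construct $O$ while the method runs. First define it on $\mathcal H_0$, with range of infinite codimension. This fixes $u$. After $n$ resolvent evaluations, its restriction $O_n$ to $\mathcal H_n$ has been defined. When the next resolvent evaluation is requested, choose $O\zeta^{-n-1}$ to be a unit vector orthogonal to $O_n\mathcal H_n$ and to all points queried or output so far, including the current query.

Consider a query $y$ made after the $n$th resolvent evaluation, up to and including the next one. All basis vectors chosen from then on are orthogonal to $y$, so $O^*y=O_n^*y\in\mathcal H_n$. By (6.3), the answer depends only on the part of $O$ defined when it is given. All answers are therefore consistent with the final isometry. For the same reason $O^*x_n\in\mathcal H_n$, and
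$$\|x_n-x^*\|\ge\|O^*x_n-f\|\ge\theta_*^n.$$

To prove (6.1), put $\Lambda=a/(a-b)$ and $p=\pi/(2\phi)$. Since $d(\lambda)=(\Lambda-\lambda)\sin\phi$, the domain $\Omega$ lies in the sector $|\arg(1-w/\Lambda)|<\phi$. Hence
$$H(w)=\frac{1-(1-w/\Lambda)^p}{1+(1-w/\Lambda)^p}$$
maps $\Omega$ into the unit disc and fixes $0$. The Schwarz lemma for $H\circ\Psi$ gives $\theta_*\ge H(1)\ge1-2(b/a)^p$. □

**Corollary 6.2.** *Fix $0<a<1$. Consider the problems (2.1) in Hilbert spaces with additive $\eta$ which satisfy (3.1) and have the constants $a,b$ in Lemma 3.3(ii). Let $\theta_{\rm opt}$ be the infimum of the linear rates that a resolvent method can guarantee on this class. Then*
$$1-\theta_{\rm opt}\asymp b^{\pi/(2\arcsin a)}\qquad(b\to0),$$
*with constants depending only on $a$. Algorithm 4.2 attains this order.*

*Proof.* Combine Theorems 4.3 and 6.1, noting that $\pi/(2\phi)=\pi/(2\arcsin a)+O(b)$ and $b\log b\to0$. □

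**Remark 6.3.** The problems in Theorem 6.1 are linear, so $\theta_*$ cannot be replaced by a smaller number in Theorem 5.2. For nondifferentiable problems that satisfy (H) but not (K), Theorem 5.2 gives linear convergence, but we do not determine the optimal rate.
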